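\documentclass[11pt, a4paper, notitlepage]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{cnd}{Condition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{m-1}}
\def\convd{\stackrel{\cal D}{\rightarrow}}
\def\ex{{\rm E\,}}
\def\var{\mathop{\rm Var}\nolimits}
\def\dist{\mathop{\rm dist}\nolimits}

\begin{document}
\title{Limit laws of the supremum distance for supersmooth kernel deconvolution in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the limit law of the supremum distance between a deconvolution kernel density estimator on $\R^d$ and its expectation. The kernel is spherical, and the characteristic function of the error has an elliptical supersmooth tail with any exponent $0<\lambda\le2$. For normal errors the answer is decided by the largest eigenvalue of the covariance matrix. If it is simple, no centring is needed and the limit is the maximum modulus of a complex Gaussian field, which for $d=1$ is the Rayleigh law of van Es and Gugushvili. If it is multiple, the limit is Gumbel, with constants given by the X-ray transform of the density of the observations. For $d\ge2$ and $\lambda<2$ the limit is always Gumbel.
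\end{abstract}

\section{Introduction and results}

Suppose that we observe independent copies $X_1,\dots,X_n$ of a random vector $X=Y+Z$ in $\R^d$. The error $Z$ is independent of $Y$ and has a known density $k$. We wish to estimate the density $f$ of $Y$, and we write $g=f*k$ for the density of $X$.

The kernel estimator of \citet{ch} and \citet{sc}, studied in several dimensions by \citet{masry}, is
\begin{equation}\label{fnh}
f_{nh}(x)=\frac1n\sum_{j=1}^n\mathcal K_h(X_j-x),\qquad
\mathcal K_h(y)=\frac1{(2\pi)^d}\int e^{it\cdot y}\,\frac{\phi_w(ht)}{\phi_k(t)}\,dt .
\end{equation}
In this formula $h$ is the bandwidth, and $\phi_w$ and $\phi_k$ are the Fourier transforms of a kernel $w$ and of $k$. Fix a compact convex set $D\subset\R^d$ with nonempty interior. Our subject is the limit law of
\[
M_n=\sup_{x\in D}|f_{nh}(x)-\ex[f_{nh}(x)]|.
\]

Without errors, the standardised supremum has a Gumbel limit by the theorem of \citet{br}. The same holds when $\phi_k$ decays algebraically; see \citet{bdhm} for $d=1$, and \citet{pbd} for a multivariate regression counterpart. \citet{bdhm} expected a different answer in the supersmooth case, where $\phi_k$ decays like $\exp(-|t|^\lambda/\mu)$. \citet{eg} confirmed this for $d=1$ and $\lambda=2$. They proved that $M_n$, rescaled but not centred, has a Rayleigh limit, assuming $\ex[X^2]<\infty$ and a rate in the tail expansion of $\phi_k$. Their proof builds on the pointwise theory of \citet{eu04,eu05}, in which the asymptotics change at $\lambda=1$. Later work on the line gives confidence bands without using a limit law, through concentration inequalities \citep{ln} or the multiplier bootstrap \citep{ks}.

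We know of no limit law for $M_n$ with supersmooth errors in dimension $d\ge2$. Here we extend the theorem of \citet{eg} to every dimension and every $0<\lambda\le2$, under the following conditions.

\begin{cnd}\label{condk}
The function $\phi_k$ has no zeros, and
\[
\phi_k(t)=C|t|_\Sigma^{\lambda_0}\exp(-|t|_\Sigma^\lambda/\mu)(1+o(1))\qquad\text{as }|t|\to\infty,
\]
where $|t|_\Sigma^2=t^\top\Sigma t$, the matrix $\Sigma$ is positive definite with largest eigenvalue $1$, and $0<\lambda\le2$, $\mu>0$, $\lambda_0\in\R$, $C\in\R\setminus\{0\}$.
\end{cnd}

The normalisation of $\Sigma$ only fixes $\mu$ and $C$. All centred nondegenerate normal laws and elliptical stable laws satisfy the condition.

\begin{cnd}\label{condw}
We have $\phi_w(t)=\varphi(|t|)$, where $\varphi$ is real, measurable, bounded and zero on $[1,\infty)$, $\varphi(0)=1$, and $\varphi(1-s)\sim As^\alpha$ as $s\downarrow0$, with $A\ne0$ and $\alpha\ge0$.
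\end{cnd}

Let $m$ be the multiplicity of the eigenvalue $1$ of $\Sigma$, and let $p=d-m$. After a rotation, $\Sigma={\rm diag}(I_m,I_p-B)$ with $B$ positive definite. We write $x=(x',x'')\in\R^m\times\R^p$; if $p=0$, everything that refers to $\R^p$ is omitted. Put
\[
T=1/h,\qquad \delta=(\mu/\lambda)T^{1-\lambda},\qquad b=(T\delta)^{1/2},
\]
and let $\delta_\infty,b_\infty\in[0,\infty]$ be the limits of $\delta,b$ as $h\to0$. With $\zeta(h)=\exp(1/(\mu h^\lambda))$, our normalising constants are
\[
\kappa_h=\frac{A}{(2\pi)^dC}\,h^{\lambda_0}(h\delta)^\alpha\,T^{m-1}\delta\, b^p\,\zeta(h),\qquad
N_h=\begin{cases}T^{m-1}b^p,&\lambda>1,\\ T^{m-1}b^p\delta,&\lambda\le1.\end{cases}
\]
The type of the limit law is decided by the exponent
\[
\gamma=p(1-\lambda/2)+\begin{cases}m,&m\ge2,\\ (1-\lambda)_+,&m=1.\end{cases}
\]
Thus $\gamma=0$ exactly when $m=1$ and $\lambda=2$, or $d=1$ and $\lambda\ge1$.

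For $(u,\eta)$ and $(r,z)$ in $\R\times\R^p$ define
\begin{align*}
a(u,\eta)&=(u-|\eta|^2/2)^\alpha\,e^{-(u-|\eta|^2/2)-\eta^\top B\eta/2}\,1_{[2u>|\eta|^2]},\\
\psi(r,z)&=\int a(u,\eta)e^{-iur+i\eta\cdot z}\,du\,d\eta
=\frac{\Gamma(\alpha+1)}{(1+ir)^{\alpha+1}}\int e^{i\eta\cdot z-\eta^\top(B+irI_p)\eta/2}\,d\eta .
\end{align*}
Let $d\theta$ be surface measure on the unit sphere $\Sph$ (counting measure if $m=1$), and identify $\theta$ with $(\theta,0)\in\R^d$. Write $\mathcal Xg(x,\theta)=\int_\R g(x+y\theta)\,dy$ for the X-ray transform of $g$. Let $\langle\cdot,\cdot\rangle_x$ be the inner product of $L^2(\Pi_x)$, where
\[
\Pi_x(d\theta,dr,dz)=(2\pi)^{m-1}\times
\begin{cases}
g(x+r\theta/\delta_\infty)\,d\theta\,dr\,dz,&\lambda\le1,\\
\mathcal Xg(x+(0,z/b_\infty),\theta)\,d\theta\,\mathbf 1_0(dr)\,dz,&\lambda>1.
\end{cases}
\]
Here $1/\infty=0$ and $\mathbf 1_0$ is the unit mass at zero. Set $s(x)^2=\langle\psi,\psi\rangle_x$ and $s_*=\max_Ds$. When $\gamma>0$ we need one more condition.

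\begin{cnd}\label{condh}
We have $N_h(\log n)^7/n\to0$. If $\lambda<2$, then $g>0$ on $D$.
\end{cnd}

The first requirement holds whenever $h\ge n^{-1/d}$, and so for the logarithmic bandwidths used with supersmooth errors. The second holds whenever $k>0$.

\begin{theorem}\label{thm:sup}
Assume Conditions \ref{condk} and \ref{condw}, and let $n\to\infty$ and $h\to0$.

{\rm(i)} If $\gamma=0$, then
\[
\frac{\sqrt n}{|\kappa_h|}\,M_n\convd2\sup_{x\in D}|W(x)|.
\]
Here $W$ is the centred complex Gaussian field with $\ex[W(x)W(\tilde x)]=0$ and $\ex[W(x)\overline{W(\tilde x)}]=\ex[\psi_x(X)\overline{\psi_{\tilde x}(X)}]$, where $\psi_x(y)=\psi(\delta_\infty(y'-x'),b_\infty(y''-x''))$.

{\rm(ii)} If $\gamma>0$ and Condition \ref{condh} holds, there are constants $U_n\sim\sqrt{2\gamma\log(1/h)}$ such that, for every $y\in\R$,
\[
P\Big(U_n\Big(\frac{\sqrt{nN_h}}{|\kappa_h|s_*}\,M_n-U_n\Big)\le y\Big)\to\exp(-e^{-y}).
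\]
\end{theorem}

For $d=1$ and $\lambda=2$ we have $\psi_x\equiv\Gamma(\alpha+1)$, and the limit in (i) is $\sqrt2\,\Gamma(\alpha+1)V$ with $V$ standard Rayleigh. This is Theorem 1 of \citet{eg}, without its moment condition and with $o(1)$ in place of $o(|t|^{-1})$ in Condition \ref{condk}. The limit in (i) is nonnegative and nondegenerate, so by convergence of types no affine normalisation gives a Gumbel limit when $\gamma=0$. In particular, for normal errors and $h\ge n^{-1/d}$, the limit is Gumbel if and only if the largest eigenvalue of the covariance matrix is multiple.

The centring in (ii) is defined implicitly in the proof. It becomes explicit if we standardise the estimator, as in the classical theorems. For $\gamma>0$ put
\[
M_n^*=\sup_{x\in D}\frac{|f_{nh}(x)-\ex[f_{nh}(x)]|}{\sqrt{\var[f_{nh}(x)]}} .
\]
Let $D''$ be the projection of $D$ on $\R^p$. Define a convex body $D^*\subset\R^\nu$ and a diagonal matrix $L_h$ as follows:
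\[
\begin{array}{llll}
m\ge2:&\nu=d,&D^*=D,&L_h={\rm diag}(TI_m,bI_p);\\
m=1,\ \lambda\le1:&\nu=d+1,&D^*=[0,\pi]\times D,&L_h={\rm diag}(1,\delta,bI_p);\\
m=1,\ \lambda>1:&\nu=d,&D^*=[0,\pi]\times D'',&L_h={\rm diag}(1,bI_p).
\end{array}
\]
Then $J_h=\det L_h$ is a constant multiple of $h^{-\gamma}$. Put $\beta=\sqrt{2\log J_h}$. Let $\Psi_1,\dots,\Psi_\nu$ be the functions $-i\theta_j\psi$ for $j\le m$, followed by $-\theta\,\partial\psi/\partial r$ if $m=1$ and $\lambda\le1$, followed by $-\partial\psi/\partial z_j$ for $j\le p$. Define
\[
\Lambda_{jl}(x)=\frac{\langle\Psi_j,\Psi_l\rangle_x}{s(x)^2}-\frac{\langle\Psi_j,\psi\rangle_x\langle\Psi_l,\psi\rangle_x}{s(x)^4},
\qquad H=\int_{D^*}\sqrt{\det\Lambda}.
\]
We regard $s$ and $\Lambda$ as functions on $D^*$ that are constant in the added coordinate. This makes sense because $\Pi_x$ depends only on $x''$ when $m=1$ and $\lambda>1$. We shall see that $\Lambda$ is real, continuous and positive definite.

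\begin{theorem}\label{thm:stand}
Under the conditions of Theorem \ref{thm:sup}{\rm(ii)}, $\var[f_{nh}(x)]\sim\kappa_h^2s(x)^2/(nN_h)$ uniformly on $D$, and for every $y\in\R$,
\[
P\Big(\beta(M_n^*-\beta)-(\nu-1)\log\beta-\log\frac{2H}{(2\pi)^{(\nu+1)/2}}\le y\Big)\to\exp(-e^{-y}).
\]
This remains true if the variance in $M_n^*$ is replaced by its estimator $n^{-2}\sum_j(\mathcal K_h(X_j-x)-f_{nh}(x))^2$.
\end{theorem}

For standard normal errors in dimension $d\ge2$ we have $\nu=d$ and $\beta^2=2d\log(1/h)$, and polar coordinates give
\begin{gather*}
\var[f_{nh}(x)]\sim\frac{2A^2\Gamma(\alpha+1)^2}{(2\pi)^{d+1}}\,\frac{h^{4\alpha+3-d}e^{1/h^2}}{n}\,\ex[|X-x|^{1-d}],\\
\Lambda(x)=\frac{\ex[(X-x)(X-x)^\top|X-x|^{-d-1}]}{\ex[|X-x|^{1-d}]} .
\end{gather*}
No assumption on $f$ is needed here. The variance is proportional to a Riesz potential of $g$, so the distribution free variance found by \citet{eu05} is special to $d=1$. At scale $h$ around $x$, the correlations are those of a monochromatic random wave whose directions have weight $\mathcal Xg(x,\theta)$. Extremes of stationary fields of this kind are studied by \citet{bh}; our fields are not stationary.

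Like the result of \citet{eg}, both theorems concern the deviation from the expectation and leave the bias aside. Product kernels are not covered.

Several ideas in the proofs are borrowed. The rescaling of frequencies near the edge of the support of $\phi_w$ extends that of \citet{eu04,eu05}, and maximising over a fast phase is the device of \citet{eg}. The block argument is that of Pickands and Berman, see \citet{llr}, \citet{pit} and, for locally stationary arrays, \citet{qp}. It normally uses a rate of decay of the correlations. Since Condition \ref{condk} contains no rate, we use an $L^8$ bound from the Fourier restriction theorem instead.

\section{Proof of Theorem \ref{thm:sup}}

Throughout, $h$ is small and $\ell=\log T$. The positive constants $c$ and $K$ do not depend on $n$ or $h$ and may change from line to line. We write $O(h^\infty)$ for a quantity that is $O(h^j)$ for every $j$.

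We first isolate the frequencies that matter. For $\xi=(\theta,u,\eta)\in\Sph\times\R\times\R^p$ put
\[
t(\xi)=((T-\delta u)\theta,\,b\eta).
\]
A family of functions $a_h(\xi)$ is called \emph{admissible with limit $a_0$} if it has the following three properties. It vanishes for $u>\ell^2$. It satisfies
\begin{equation}\label{dom}
|a_h(\xi)|\le Ke^{-cu}1_{[|\eta|^2\le2u]}.
\end{equation}
Finally, $a_h(\xi_h)\to a_0(\xi)$ whenever $\xi_h\to\xi$ and $2u\ne|\eta|^2$.

\begin{lemma}\label{lem:dec}
We have $\mathcal K_h/\kappa_h=F_h+R_h$, where $R_h$ is the Fourier transform of a function of $L^1$ norm $O(h^\infty)$ and
\[
F_h(y)=\int a_h(\xi)e^{it(\xi)\cdot y}\,d\xi .
\]
The family $a_h$ is admissible with limit $a$, and $a_h(-\theta,u,-\eta)=\overline{a_h(\theta,u,\eta)}$.
\end{lemma}

\begin{proof}
Each $t$ with $|t|<T$ and $t'\ne0$ equals $t(\xi)$ for exactly one $\xi$ with $0<u<T/\delta$, and $dt=(T-\delta u)^{m-1}\delta b^p\,d\xi$. Let $R_h$ be the contribution of $u>\ell^2$ to $\mathcal K_h/\kappa_h$ in \eqref{fnh}, and put
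\[
a_h(\xi)=\frac{(T-\delta u)^{m-1}\delta b^p}{(2\pi)^d\kappa_h}\,\frac{\phi_w(ht(\xi))}{\phi_k(t(\xi))}\,1_{[0\le u\le\ell^2]} .
\]
The symmetry follows from $\phi_k(-t)=\overline{\phi_k(t)}$. With $\bar u=u-h\delta u^2/2\in[u/2,u]$ we have
\begin{equation}\label{quad}
\begin{split}
h^2|t|^2&=1-2h\delta(\bar u-|\eta|^2/2),\\
h^2|t|_\Sigma^2&=1-2h\delta(\bar u-|\eta|^2/2+\eta^\top B\eta/2).
\end{split}
\end{equation}
Since $h\delta=\mu h^\lambda/\lambda\to0$, these identities and Conditions \ref{condk} and \ref{condw} give the convergence to $a$.

If $|t|<T$, then $|\eta|^2<2\bar u\le2u$, and the last bracket in \eqref{quad} is at least $cu$. The inequality $(1-y)^{\lambda/2}\le1-\lambda y/2$ and Condition \ref{condk} then give
\[
|\phi_k(t)|^{-1}\le K(1+|t|)^{-\lambda_0}\zeta(h)e^{-cu}.
\]
As $e^{-c\ell^2}=O(h^\infty)$, this proves the claim on $R_h$. If also $u\le\ell^2$, then $T/2\le|t|\le T$ and $|\phi_w(ht)|\le K(1-h|t|)^\alpha\le K(h\delta u)^\alpha$. This proves \eqref{dom}.
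\end{proof}

Let $e_n(t)=n^{-1/2}\sum_j(e^{it\cdot X_j}-\phi_g(t))$, so that $\ex|e_n(t)|\le1$. Taking absolute values inside the integrals, we obtain, uniformly in $x$,
\begin{equation}\label{dec}
\frac{\sqrt n}{\kappa_h}(f_{nh}(x)-\ex[f_{nh}(x)])=\mathcal Z_n(x)+O_P(h^\infty),
\end{equation}
where $\mathcal Z_n(x)=\int a_h(\xi)e^{-it(\xi)\cdot x}e_n(t(\xi))\,d\xi$. In the same way,
\begin{equation}\label{crude}
\ex\sup_x|\mathcal Z_n(x)|\le K,\qquad \ex\sup_x|\nabla\mathcal Z_n(x)|\le KT.
\end{equation}
When $\gamma=0$, the process $\mathcal Z_n$ is a fast oscillation with a tight envelope.

\begin{lemma}\label{lem:env}
If $\gamma=0$, then $\sup_D|\mathcal Z_n|\convd2\sup_D|W|$.
\end{lemma}

\begin{proof}
Here $m=1$, $\delta_\infty<\infty$, and either $p=0$ or $b$ is constant. The contributions of $\theta=1$ and $\theta=-1$ are conjugate. Hence $\mathcal Z_n(x)=2\,{\rm Re}(e^{-iTx'}W_n(x))$, where
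\[
W_n(x)=\int a_h(1,u,\eta)e^{i\delta ux'-ib\eta\cdot x''}e_n(t(1,u,\eta))\,du\,d\eta .
\]
By \eqref{dom}, $\ex\sup_x(|W_n|+|\nabla W_n|)\le K$, so $W_n$ is tight in $C(D)$.

The variable $W_n(x)$ is the centred and normalised sum of the bounded variables $e^{iTX_j'}\psi_h(\delta(X_j'-x'),b(X_j''-x''))$. Here $\psi_h$ is defined like $\psi$, with $a_h(1,\cdot)$ in place of $a$, and $\psi_h\to\psi$ uniformly. By dominated convergence and the Riemann--Lebesgue lemma, the means of these variables and of their pairwise products tend to zero. If one factor is conjugated, the exponentials cancel and the mean tends to $\ex[\psi_x(X)\overline{\psi_{\tilde x}(X)}]$. Lindeberg's theorem now gives $W_n\convd W$ in $C(D)$.

Clearly $|\mathcal Z_n|\le2|W_n|$. Conversely, let $x\in D$ be at distance at least $\pi h$ from $\partial D$. Moving $x'$ by at most $\pi h$, we can give $e^{-iTx'}$ any argument. Therefore
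\[
\sup_D|\mathcal Z_n|\ge2|W_n(x)|-2\pi h\sup|\nabla W_n|.
\]
By convexity every point of $D$ is within $O(h)$ of such an $x$. Thus $\sup_D|\mathcal Z_n|=2\sup_D|W_n|+O_P(h)$.
\end{proof}

From now on $\gamma>0$ and Condition \ref{condh} holds. We shall replace $\mathcal Z_n$ by a smooth Gaussian field on a set of volume of order $J_h$, and show that separated parts of this set contribute independently. All covariances are computed from the next lemma. Write $\phi_x(\tau)=e^{-i\tau\cdot x}\phi_g(\tau)$, and let a hat denote the transform in $(u,\eta)$ that takes $a$ to $\psi$.

\begin{lemma}\label{lem:cov}
Let $a_{1h},a_{2h}$ be admissible with limits $a_1,a_2$, and let $x_h\in\R^d$. For $0\le u\le\ell^2$ put
\[
I_h(\xi)=N_h\int\overline{a_{2h}(\tilde\xi)}\,\phi_{x_h}(t(\xi)-t(\tilde\xi))\,d\tilde\xi .
\]
Then $|I_h|\le K$, where $K$ depends on $a_{2h}$ only through the constants in \eqref{dom}. If $x_h\to x$, then $I_h$ converges almost everywhere and $\int a_{1h}I_h\,d\xi\to\langle\hat a_1,\hat a_2\rangle_x$.
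\end{lemma}

\begin{proof}
Since $|\phi_x|\le|\phi_k|$, the function $\phi_x$ decays faster than any power. For $0\le u,\tilde u\le\ell^2$,
\begin{equation}\label{sep}
|t(\xi)-t(\tilde\xi)|^2\ge\delta^2(u-\tilde u)^2+\tfrac14T^2|\theta-\tilde\theta|^2+b^2|\eta-\tilde\eta|^2 .
\end{equation}
Substitute $\tilde\eta=\eta-\tau''/b$ and $\tilde\theta=\exp_\theta(-h\tau_\perp)$, where $\exp_\theta$ is the exponential map of the sphere and $\tau_\perp$ is a tangent vector with $|\tau_\perp|<\pi T$. If $m=1$ there is no $\tau_\perp$, and $\tilde\theta=-\theta$ contributes $O(h^\infty)$. If $\lambda\le1$, substitute also $\tilde u=u+\tau_0/\delta$. If $\lambda>1$, keep $\tilde u$ and put $\tau_0=0$.

The Jacobian is at most $1/N_h$ and is asymptotically equal to it. By \eqref{sep}, the new integrand is dominated by a fixed rapidly decreasing function of $(\tau_0,\tau_\perp,\tau'')$, multiplied by $e^{-c\tilde u}1_{[\tilde u\ge0]}$ if $\lambda>1$. This proves the bound. Moreover,
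\[
t(\xi)-t(\tilde\xi)=\big(\delta(\tilde u-u)\theta+(T-\delta\tilde u)(\theta-\tilde\theta),\,\tau''\big)\to\tau=(\tau_0\theta+\tau_\perp,\tau'').
\]
By dominated convergence, for $2u\ne|\eta|^2$ the limit of $I_h(\xi)$ is
\begin{align*}
&\int_{\R^d}\overline{a_2(\theta,u+\tau\cdot\theta/\delta_\infty,\eta)}\,\phi_x(\tau)\,d\tau&&\text{if }\lambda\le1,\\
&\int_{\theta^\perp}\int_\R\overline{a_2(\theta,\tilde u,\eta-\tau''/b_\infty)}\,d\tilde u\,\phi_x(\tau)\,d\tau&&\text{if }\lambda>1,
\end{align*}
where $\theta^\perp$ is the orthogonal complement of $\theta$ in $\R^d$. Dominated convergence also applies to $\int a_{1h}I_h$. Multiply the limit by $a_1$ and integrate over $(u,\eta)$. By Parseval's identity the result is, respectively,
\begin{gather*}
(2\pi)^{-1-p}\int(\hat a_1\overline{\hat a_2})(\theta,r,z)\int_{\R^d}\phi_x(\tau)e^{-ir\tau\cdot\theta/\delta_\infty}\,d\tau\,dr\,dz,\\
(2\pi)^{-p}\int(\hat a_1\overline{\hat a_2})(\theta,0,z)\int_{\theta^\perp}\phi_x(\tau)e^{-i\tau''\cdot z/b_\infty}\,d\tau\,dz .
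\end{gather*}
It remains to integrate over $\theta$ and use
\[
\int_{\R^d}\phi_x(\tau)\,d\tau=(2\pi)^dg(x),\qquad\int_{\theta^\perp}\phi_x(\tau)\,d\tau=(2\pi)^{d-1}\mathcal Xg(x,\theta).
\]
The second identity follows from the first, for every $x$, by inserting $e^{-\varepsilon y^2}$ in the line integral and letting $\varepsilon\downarrow0$. These identities also show that $g$ and $\mathcal Xg$ are bounded and continuous.
\end{proof}

We now rescale space. Put
\[
\begin{array}{lll}
v(x)=(Tx',bx''),&\omega_h(\xi)=((1-h\delta u)\theta,\eta)&\text{if }m\ge2,\\
v(x)=(Tx',\delta x',bx''),&\omega_h(\xi)=(\theta,-u\theta,\eta)&\text{if }m=1,
\end{array}
\]
so that $\omega_h(\xi)\cdot v(x)=t(\xi)\cdot x$. Let $\omega=\lim\omega_h$. For arbitrary $v$ the function
\[
F_{h,v}(y)=\int a_h(\xi)e^{it(\xi)\cdot y-i\omega_h(\xi)\cdot v}\,d\xi
\]
is real, and $F_{h,v(x)}=F_h(\cdot-x)$. Let $G_h$ be the centred Gaussian field with covariance $N_h\ex[F_{h,v}(X)F_{h,\tilde v}(X)]$. Denote its standard deviation by $\sigma_h(v)$ and its correlation by $\rho_h(v,\tilde v)$. In the notation of Lemma \ref{lem:cov},
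\begin{equation}\label{cov}
\ex[G_h(v(x_h)+q)\,G_h(v(x_h)+\tilde q)]=\int a_{1h}I_h\,d\xi,
\end{equation}
with $a_{1h}=a_he^{-i\omega_h\cdot q}$ and $a_{2h}=a_he^{-i\omega_h\cdot\tilde q}$.

Differentiation multiplies these functions by components of $-i\omega_h$, which preserves \eqref{dom}. So each derivative of $G_h$ has variance bounded uniformly in $v$ and $h$. By Sobolev's inequality $G_h$ has a smooth version, and the supremum of $|G_h|+|\nabla G_h|$ over any unit cube has mean at most $K$.

We use the Gaussian concentration inequality in the following form \citep{lif}. If $S$ is the supremum of the absolute values of a centred Gaussian family with standard deviations at most $\sigma$, and $P(S\le K_0)\ge1/2$, then
\begin{equation}\label{conc}
P(S\le U)\ge\Phi((U-K_0)/\sigma),\qquad U\ge K_0,
\end{equation}
where $\Phi$ is the standard normal distribution function. A union bound over unit cubes gives
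\begin{equation}\label{lip}
P\Big(\sup_{|v|\le T^2}(|G_h(v)|+|\nabla G_h(v)|)>\ell\Big)=O(h^\infty).
\end{equation}

If $m=1$, we call the first coordinate of $v$ the phase. Adding $\pi$ to it changes the sign of $G_h$. We write $\dist$ for Euclidean distance, with the phase taken modulo $\pi$. If $m=1$ and $\lambda>1$, we identify $\R^\nu$ with the hyperplane on which the second coordinate vanishes.

Put $\Omega_h=L_hD^*\subset\R^\nu$. Define $\bar v(x)\in\Omega_h$ as follows. For $m\ge2$ it is $v(x)$. For $m=1$ it is $v(x)$ with the phase reduced modulo $\pi$ and, if $\lambda>1$, with the coordinate $\delta x'=O(h^{\lambda-1})$ replaced by zero. Let $\Omega_h^0=\bar v(D)$. Uniformly on $D$,
\begin{equation}\label{bar}
|G_h(v(x))|=|G_h(\bar v(x))|+O_P(h^c),\qquad\sigma_h(v(x))=\sigma_h(\bar v(x))+O(h^c).
\end{equation}
Moreover, for each compact subset $D_0$ of the interior of $D^*$,
\begin{equation}\label{dense}
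\text{every point of }L_hD_0\text{ is within }O(h^\lambda)\text{ of }\Omega_h^0 .
\end{equation}
This is trivial for $m\ge2$. For $m=1$, moving $x'$ by at most $\pi h$ produces any phase and changes $\delta x'$ by $O(h^\lambda)$. By convexity and compactness there is room in $D$ for this move.

\begin{lemma}\label{lem:field}
{\rm(a)} Let $\Lambda_h(v)$ be the covariance matrix of the gradient of $G_h/\sigma_h$ on $\R^\nu$. Then $\sigma_h\circ L_h\to s$ and $\Lambda_h\circ L_h\to\Lambda$ uniformly on $D^*$. The limits are continuous, $s>0$, and $\Lambda$ is positive definite.

{\rm(b)} For each $\varepsilon>0$ there is $c>0$ such that, for small $h$, $|\rho_h(v,\tilde v)|\le1-c$ whenever $v,\tilde v\in\Omega_h$ and $\dist(v,\tilde v)\ge\varepsilon$.

{\rm(c)} Let $\tilde v\in\Omega_h$ and $0<\epsilon<1$. An $\epsilon$-separated subset of $\Omega_h$ contains at most $K\epsilon^{-8-\nu}$ points $v$ with $|\rho_h(v,\tilde v)|>\epsilon$. The constant does not depend on $\tilde v$ or $\epsilon$.
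\end{lemma}

\begin{proof}
Any $\tilde v_h\in\Omega_h$ can be written as $v(x_h)+q_h^0$ with $x_h\in D$. Here $q_h^0=0$ if $m\ge2$; if $m=1$, all its coordinates except the phase tend to zero. Along a subsequence $x_h\to x$, and $e^{-i\omega_h\cdot q_h^0}$ converges to a unimodular function of $\theta$ alone. This function cancels in $\langle\cdot,\cdot\rangle_x$.

We shall use the following fact. Let $\Theta$ be a polynomial, or a linear combination of $1$ and $e^{-i\omega\cdot q}$, as a function of $\omega\in\R^\nu$.
\begin{quote}
$(*)$ If the transform of $\Theta(\omega)a$ vanishes $\Pi_x$-almost everywhere, then $\Theta(\omega(\xi))=0$ for all $\theta$ in a nonempty open subset of $\Sph$ and all $(u,\eta)$ with $2u>|\eta|^2$.
\end{quote}
To see this, note that the density in the definition of $\Pi_x$ is continuous and not identically zero. For $\lambda<2$ this follows from $g(x)>0$. For $\lambda=2$ it holds because the lines $x+(0,z/b_\infty)+\R\theta$ cover $\R^d$. The transform is real analytic in $(r,z)$, since $a$ decays exponentially. So for $\theta$ in a nonempty open set it vanishes for all $(r,z)$ if $\lambda\le1$, and for $r=0$ and all $z$ if $\lambda>1$. In the first case Fourier uniqueness gives $(*)$. In the second case the coordinates of $\omega$ in $\R^\nu$ do not involve $u$. Fourier uniqueness in $\eta$ gives $\Theta(\omega)\int a\,du=0$, and $\int a\,du>0$.

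(a) The transform of $-i\omega_ja$ is $\Psi_j$. By \eqref{cov} and Lemma \ref{lem:cov}, the covariance matrix of $(G_h,\nabla G_h)$ at $\tilde v_h$ converges to the Gram matrix of $\psi,\Psi_1,\dots,\Psi_\nu$ in $L^2(\Pi_x)$, which is therefore real. Since the sequence $\tilde v_h$ was arbitrary, the convergence is uniform on $D^*$ and the limit is continuous.

Suppose that $(c_0,q)\in\R^{1+\nu}$ is in the kernel of the Gram matrix. Apply $(*)$ to $\Theta=c_0-i\omega\cdot q$. The real part gives $c_0=0$. Varying $(u,\eta)$, we see that only the first $m$ coordinates $q'$ of $q$ can be nonzero, and that $\theta\cdot q'=0$ on an open subset of the sphere. Hence $q=0$. So the Gram matrix is positive definite, and (a) follows.

(b) Otherwise $|\rho_h(\tilde v_h+q_h,\tilde v_h)|\to1$ along a sequence $h\to0$, with both points in $\Omega_h$ and $\dist(q_h,0)\ge\varepsilon$. We may assume that $q_h\to q$ or $|q_h|\to\infty$.

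In the first case, Lemma \ref{lem:cov} and equality in the Cauchy--Schwarz inequality show that the transform of $e^{-i\omega\cdot q}a$ is a real multiple of $\psi$ in $L^2(\Pi_x)$. By $(*)$, $\omega\cdot q\in\pi\mathbb Z$ on the set described there. Again only $q'$ can be nonzero. If $m=1$, then $q'\in\pi\mathbb Z$. If $m\ge2$, then $q'=0$, because no open piece of the sphere lies in a hyperplane. Both conclusions contradict $\dist(q,0)\ge\varepsilon$.

For the second case, \eqref{cov} gives
\begin{equation}\label{chi}
\ex[G_h(\tilde v_h+q)G_h(\tilde v_h)]=\int\chi_h(\xi)e^{-i\omega_h(\xi)\cdot q}\,d\xi,\qquad\chi_h=a_he^{-i\omega_h\cdot q_h^0}I_h .
\end{equation}
By Lemma \ref{lem:cov}, $\chi_h$ satisfies \eqref{dom} and converges in $L^1$. Approximate its limit in $L^1$ by a finite sum of products $\chi_1(\theta)\chi_2(u)\chi_3(\eta)$ of smooth compactly supported functions. For each product, the integral in \eqref{chi} tends to zero at $q=q_h$. If $m=1$, this is the Riemann--Lebesgue lemma, as the phase of $q_h$ is bounded. If $m\ge2$, we use in addition that the Fourier transform of $\chi_1\,d\theta$ vanishes at infinity. So the correlation tends to zero, which is again a contradiction.

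(c) We claim that \eqref{chi} is bounded in $L^8(dq)$, uniformly in $h$ and $\tilde v_h$; for $m=1$ the phase is integrated over an interval of length $2\pi$. For $m=1$ this follows from \eqref{dom} and the Hausdorff--Young inequality. It is applied in $(u,\eta)$ if $\lambda\le1$, and in $\eta$, after integrating out $u$, if $\lambda>1$.

For $m\ge2$, the restriction theorem of \citet{tomas} states that $\chi\mapsto\int\chi(\theta)e^{-i\theta\cdot q'}d\theta$ is bounded from $L^2(\Sph)$ to $L^j(\R^m)$ for $j>2(m+1)/(m-1)$. This includes $j=8$. Fix $u\le\ell^2$, so that $1/2\le1-h\delta u\le1$. Apply in turn the Hausdorff--Young inequality in $\eta$, Minkowski's integral inequality and the restriction theorem. This yields
\[
\Big\|\int\chi_he^{-i\omega_h\cdot q}\,d\theta\,d\eta\Big\|_{L^8(dq)}
\le K\Big(\int\|\chi_h(\cdot,u,\eta)\|_{L^2(\Sph)}^{8/7}\,d\eta\Big)^{7/8}\le Ke^{-cu}.
\]
Integration over $u$ proves the claim.

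The covariance is uniformly Lipschitz, and $\sigma_h\ge c$ on $\Omega_h$. So around each point counted in (c) there is a ball of radius $c\epsilon$ on which the covariance exceeds $c\epsilon$ in modulus. For small $c$ these balls are disjoint, and (c) follows from the claim.
\end{proof}

The next two lemmas serve both theorems. Put $\bar\sigma_h=\max_{\Omega_h}\sigma_h$, so that $\bar\sigma_h\to s_*$. Let $(\tilde G_h,\tilde M_n)$ be either of the pairs
\begin{equation}\label{pairs}
\Big(\frac{G_h}{\bar\sigma_h},\ \frac{\sqrt{nN_h}}{|\kappa_h|\bar\sigma_h}M_n\Big),\qquad\Big(\frac{G_h}{\sigma_h},\ M_n^*\Big),
\end{equation}
and write $S(Q)=\sup_Q|\tilde G_h|$. Note that $\beta^2\sim2\gamma\ell$.

\begin{lemma}\label{lem:gauss}
If $\beta(S(\Omega_h^0)-U)$ has a continuous limit law for some constants $U=U(h)$, then $\beta(\tilde M_n-U)$ has the same limit law.
\end{lemma}

\begin{proof}
On the support of $a_h$ we have $|t(\xi)|\ge T/2$, so $\ex[F_h(X-x)]=O(h^\infty)$. Together with Lemma \ref{lem:dec} this gives, uniformly in $x$,
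\begin{equation}\label{var}
nN_h\kappa_h^{-2}\var[f_{nh}(x)]=\sigma_h(v(x))^2+O(h^\infty).
\end{equation}
Let $\varsigma(x)$ be $\bar\sigma_h$ for the first pair and $\sigma_h(v(x))$ for the second. This function is bounded away from zero on $D$ and has Lipschitz constant $O(T)$. Let $D_h$ be an $h^{d+2}$-net of $D$ with at most $T^K$ points. By \eqref{dec}, \eqref{crude}, \eqref{var} and $N_h\le T^d$,
\[
\tilde M_n=\max_{x\in D_h}\sqrt{N_h}\,|\mathcal Z_n(x)|/\varsigma(x)+O_P(h).
\]
By \eqref{lip} and \eqref{bar},
\[
S(\Omega_h^0)=\max_{x\in D_h}|G_h(v(x))|/\varsigma(x)+O_P(h^c).
\]

We use the following case of Proposition 2.1 of \citet{cck}. Take $n$ i.i.d.\ centred vectors in $\R^{j}$, $j\ge3$, whose coordinates are bounded by $B_n\ge1$ and have variances in $[c,K]$. Then their normalised sum and the Gaussian vector with the same covariance give every rectangle probabilities that differ by $O((B_n^2\log^7(jn)/n)^{1/6})$, uniformly.

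We apply it to the coordinates $\sqrt{N_h}\,(F_h(X-x)-\ex[F_h(X-x)])/\varsigma(x)$, $x\in D_h$, with $B_n=K\sqrt{N_h}$. As $\gamma>0$, $N_h$ is a multiple of a positive power of $T$. So Condition \ref{condh} implies $T\le n^K$, and the error tends to zero. Finally, the vector $(G_h(v(x))/\varsigma(x))_{x\in D_h}$ has the law of the approximating Gaussian vector plus an independent standard normal multiple of the vector of subtracted means. These means are $O(h^\infty)$. All additive errors are thus $o_P(1/\beta)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:ind}
Fix $\varepsilon>0$. Let $Q_1,Q_2,\dots$ be nonempty subsets of $\Omega_h$, depending on $h$, with $\dist(Q_i,Q_j)\ge\varepsilon$ for $i\ne j$. If $U\sim\beta$, then
\begin{multline*}
\prod_iP(S(Q_i)\le U-1/\ell)-o(1)\le P\big(S(\textstyle\bigcup_iQ_i)\le U\big)\\
\le\prod_iP(S(Q_i)\le U+1/\ell)+o(1).
\end{multline*}
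\end{lemma}

\begin{proof}
Choose a maximal $\ell^{-3}$-separated subset of each $Q_i$. The entries of $L_h$ are bounded away from zero, so there are at most $KJ_h\ell^{3\nu}=J_h^{1+o(1)}$ chosen points in all. By \eqref{lip}, $S(Q_i)$ exceeds the maximum over the chosen points of $Q_i$ by more than $1/\ell$ only with probability $O(h^\infty)$. It therefore suffices to show that, at any level $U\sim\beta$, the distribution function of the maximum over all chosen points changes by $o(1)$ when the groups are made independent.

All variances are at most one. By Lemma \ref{lem:field}(b), correlations between different groups are at most $1-c$ in modulus. The normal comparison inequality \citep[Theorem 4.2.1 and Lemma 11.1.2]{llr} then bounds the change by
\[
K\sum|\rho_h(v,\tilde v)|\exp\Big(-\frac{U^2}{1+|\rho_h(v,\tilde v)|}\Big),
\]
where the sum is over pairs of chosen points in different groups. Fix $\iota>0$, and recall that $U^2\sim2\log J_h$. The pairs with $|\rho_h|\le J_h^{-\iota}$ contribute at most $J_h^{2-\iota-2+o(1)}$. By Lemma \ref{lem:field}(c), the other pairs contribute at most
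\[
J_h^{1+\iota(8+\nu)-2/(2-c)+o(1)}.
\]
Both bounds tend to zero if $\iota$ is small enough.
\end{proof}

We can now prove the first theorem. In part (ii) the variance may attain its maximum in an arbitrary way, so we compare tail probabilities at nearby levels without evaluating them.

\begin{proof}[Proof of Theorem \ref{thm:sup}]
Part (i) follows from \eqref{dec} and Lemma \ref{lem:env}. For part (ii), take the first pair in \eqref{pairs}.

Consider nonempty sets $Q\subset\Omega_h^0$ of uniformly bounded diameter. Let $\sigma_Q\in[c,1]$ be the supremum over $Q$ of the standard deviation of $\tilde G_h$. There is a constant $K_0$ with $P(S(Q)\le K_0)\ge1/2$. The function $\Upsilon(U)=\Phi^{-1}(P(S(Q)\le U))$ is concave by the inequality of \citet{ehr}. By \eqref{conc}, and by comparison with single points of $Q$,
\[
(U-K_0)/\sigma_Q\le\Upsilon(U)\le U/\sigma_Q,\qquad U\ge K_0 .
\]
By concavity, the slope of any chord to the right of $U>K_0$ lies between $1/\sigma_Q$ and $U/(\sigma_Q(U-K_0))$. Since $1-\Phi(U)\sim\Phi'(U)/U$, we obtain, for $U\sim\beta$ and uniformly in $Q$ and bounded $y$,
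\begin{equation}\label{ratio}
P(S(Q)>U+y/\beta)=e^{-y/\sigma_Q^2+o(1)}\,P(S(Q)>U).
\end{equation}

Cut $\Omega_h^0$ into \emph{cells} along the integer lattice, leaving the phase undivided if $m=1$. There are $O(J_h)$ cells. Consider the sum of $P(S(Q)>U)$ over all cells, which is continuous in $U>K_0$. For $U=(1+\varepsilon)\beta$ it tends to zero by \eqref{conc}. For $U=(1-\varepsilon)\beta$ it tends to infinity. Indeed, apply \eqref{dense} and Lemma \ref{lem:field}(a) to a small ball $D_0$ on which $s$ is close to $s_*$. They show that at least $cJ_h$ cells have $\sigma_Q>1-\varepsilon/2$. Hence there is a level $U_0\sim\beta$ at which the sum equals one.

For a family $\mathcal Q$ of $O(J_h)$ sets of bounded diameter, put $\mathcal E(\mathcal Q)=\sum_{Q\in\mathcal Q}P(S(Q)>U_0)$, and suppose that $\mathcal E(\mathcal Q)\le1$. For each $\varepsilon>0$, \eqref{conc} shows that the sets with $\sigma_Q\le1-\varepsilon$ contribute $o(1)$ at all levels $U\sim\beta$. So \eqref{ratio} gives, uniformly in bounded $y$,
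\begin{equation}\label{sum}
\sum_{Q\in\mathcal Q}P(S(Q)>U_0+y/\beta)=e^{-y}\mathcal E(\mathcal Q)+o(1).
\end{equation}
The terms tend to zero uniformly, and $1/\ell=o(1/\beta)$. If the sets are at distance at least one from each other, Lemma \ref{lem:ind} therefore yields
\begin{equation}\label{prod}
P\big(S(\textstyle\bigcup\mathcal Q)\le U_0+y/\beta\big)=\exp(-e^{-y}\mathcal E(\mathcal Q))+o(1).
\end{equation}

Fix an integer $R\ge2$. For a residue $j$ modulo $R$, discard the cells that have some lattice index congruent to $j$. Each cell is discarded for at most $\nu$ residues, so for some $j$ the discarded family has $\mathcal E\le\nu/R$. The remaining cells form blocks of bounded diameter at mutual distance at least one. The family $\mathcal Q$ of these blocks has $\mathcal E(\mathcal Q)\le1$. Applying \eqref{sum} to the discarded cells and \eqref{prod} to the blocks, we get
\[
\big|P(S(\Omega_h^0)\le U_0+y/\beta)-\exp(-e^{-y}\mathcal E(\mathcal Q))\big|\le e^{-y}\nu/R+o(1).
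\]
Put $P_h=P(S(\Omega_h^0)\le U_0)$. Compare with the case $y=0$ and let $R\to\infty$. It follows that $\liminf P_h\ge e^{-1}$ and that, uniformly in bounded $y$,
\[
P(S(\Omega_h^0)\le U_0+y/\beta)-P_h^{\exp(-y)}\to0 .
\]

Next split the cells into at most $2^\nu$ classes by the parities of their indices. One class has $\mathcal E\ge2^{-\nu}$, and \eqref{prod} gives $\limsup P_h\le\exp(-2^{-\nu})<1$. Thus $\log\log(1/P_h)$ is bounded. With $U=U_0+\beta^{-1}\log\log(1/P_h)$ we conclude that
\[
P(\beta(S(\Omega_h^0)-U)\le y)\to\exp(-e^{-y}).
\]
Lemma \ref{lem:gauss} transfers this limit to $\tilde M_n$. Part (ii) follows with $U_n=U\bar\sigma_h/s_*\sim\beta$.
\end{proof}

\section{Proof of Theorem \ref{thm:stand}}

We now take the second pair in \eqref{pairs}. By Lemma \ref{lem:field}(a) and the bounds on the derivatives of $G_h$, we have $\sigma_h\ge c$ on a neighbourhood of $\Omega_h$ of fixed width. On this neighbourhood the derivatives of $\tilde G_h$ have bounded variances. Put
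\[
\Delta(U)=(2\pi)^{-(\nu+1)/2}U^{\nu-1}e^{-U^2/2}.
\]

\begin{lemma}\label{lem:tail}
Fix a small $\varepsilon>0$. Let $Q\subset\R^\nu$ be a cube with sides parallel to the axes and of length $\varepsilon$ or $\varepsilon^2$, containing a point $v_0\in\Omega_h$. Put $\Lambda_0=\Lambda(L_h^{-1}v_0)$. As $h\to0$ and $U\to\infty$, uniformly in $Q$ and $v_0$,
\[
P(S(Q)>U)=2(1+O(\varepsilon)+o(1))\,|Q|\sqrt{\det\Lambda_0}\,\Delta(U).
\]
\end{lemma}

\begin{proof}
Let $v,\tilde v\in Q$ and $q=v-\tilde v$. The increment $\tilde G_h(v)-\tilde G_h(\tilde v)$ differs from $q\cdot\nabla\tilde G_h(v_0)$ by $O(\varepsilon|q|)$ in $L^2$. By Lemma \ref{lem:field}(a),
\[
2(1-\rho_h(v,\tilde v))=(1+O(\varepsilon)+o(1))\,q^\top\Lambda_0q .
\]
Choose $\Lambda_1$ within $\varepsilon$ of $\Lambda_0$ from a fixed finite $\varepsilon$-net of $\Lambda(D^*)$. For small $h$, the correlation $\rho_h$ lies on $Q$ between the two stationary correlations $\exp(-(1\pm K\varepsilon)q^\top\Lambda_1q/2)$.

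Consider a centred Gaussian field with covariance $\exp(-q^\top\Lambda_2q/2)$, where $\Lambda_2$ is fixed and positive definite. Its supremum over a fixed cube $Q$ exceeds $U$ with probability $(1+o(1))|Q|\sqrt{\det\Lambda_2}\,\Delta(U)$ \citep[Theorem 7.1]{pit}. Only finitely many matrices and, up to translation, two cubes occur here. Slepian's inequality therefore gives the asserted formula, without the factor $2$, for each of $\sup_Q\tilde G_h$ and $\sup_Q(-\tilde G_h)$.

If both of these exceed $U$, some increment of $\tilde G_h$ on $Q$ exceeds $2U$. The increments have variance $O(\varepsilon^2)$, so by \eqref{conc} this has probability $o(\Delta(U))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stand}]
The variance formula follows from \eqref{var}, \eqref{bar} and Lemma \ref{lem:field}(a). Put
\[
U=\beta+\beta^{-1}\Big((\nu-1)\log\beta+\log\frac{2H}{(2\pi)^{(\nu+1)/2}}+y\Big).
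\]
Then $2J_hH\Delta(U)\to e^{-y}$, and this limit is unchanged if $U$ is moved by $O(1/\ell)$.

Let $1/\varepsilon$ be a large integer, and let $D_\varepsilon$ consist of the points of $D^*$ at distance at least $\varepsilon$ from $\partial D^*$. Tile $\R^\nu$ by cubes of side $\varepsilon$, and divide each into subcubes of side $\varepsilon^2$. From each cube contained in $L_hD_\varepsilon$ remove the outer layer of subcubes, and call the rest a \emph{core}. Distinct cores are at distance at least $\varepsilon^2$, also when the phase is taken modulo $\pi$.

The preimages of the cubes under $L_h$ have diameter $O(\varepsilon)$. So a cube that meets $\Omega_h$ but has no core has its preimage within $O(\varepsilon)$ of $\partial D^*$. It follows that the subcubes which meet $\Omega_h$ and belong to no core have total volume $O(\varepsilon)J_h$. By Lemma \ref{lem:tail}, the probability that $|\tilde G_h|$ exceeds $U$ on one of them is $O(\varepsilon)+o(1)$.

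For the cores, Lemma \ref{lem:tail} leads to a Riemann sum for $H$ with mesh $O(\varepsilon)$. Hence
\[
\lim_{\varepsilon\downarrow0}\limsup_{h\to0}\Big|\sum_{Q\text{ core}}P(S(Q)>U)-e^{-y}\Big|=0 .
\]
Let $\Omega'$ be the union of the cores. By Lemma \ref{lem:ind}, both $P(S(\Omega')\le U)$ and $P(S(\Omega_h)\le U)$ approach $\exp(-e^{-y})$ in the same double limit. By \eqref{dense} and \eqref{lip},
\[
S(\Omega')-O_P(h^\lambda\ell)\le S(\Omega_h^0)\le S(\Omega_h).
\]
Therefore $P(S(\Omega_h^0)\le U)\to\exp(-e^{-y})$, and Lemma \ref{lem:gauss} gives the limit law of $M_n^*$.

It remains to consider the estimated variance. Multiplied by $nN_h/\kappa_h^2$, it equals
\[
\frac{N_h}n\sum_{j=1}^nF_h(X_j-x)^2-N_h\Big(\frac1n\sum_{j=1}^nF_h(X_j-x)\Big)^2+O(h^\infty).
\]
By \eqref{crude}, the second term is $O_P(N_h/n)+O(h^\infty)$, uniformly in $x$. The variables $N_hF_h(X_j-x)^2$ have mean $\sigma_h(v(x))^2$. They are bounded by $KN_h$, have variance at most $KN_h$, and are Lipschitz in $x$ with constant $KN_hT$. Bernstein's inequality on the net $D_h$ shows that the first term equals
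\[
\sigma_h(v(x))^2+O_P\big((N_h\log n/n)^{1/2}\big)+O(h),
\]
uniformly on $D$. By \eqref{var}, Condition \ref{condh} and $\ell\le K\log n$, the ratio of the estimated to the true variance is $1+o_P(1/\ell)$ uniformly. Since $M_n^*=O_P(\beta)$, the replacement changes $M_n^*$ by $o_P(1/\beta)$, which does not affect the limit.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Beliaev and Hegde(2026)]{bh}
Beliaev, D. and Hegde, A., 2026. High local maxima of stationary smooth Gaussian fields. arXiv:2602.20434.

\bibitem[Bickel and Rosenblatt(1973)]{br}
Bickel, P.J. and Rosenblatt, M., 1973. On some global measures of the deviations of density function estimates. Ann. Statist. 1, 1071--1095.

\bibitem[Bissantz et~al.(2007)]{bdhm}
Bissantz, N., D\"umbgen, L., Holzmann, H. and Munk, A., 2007. Non-parametric confidence bands in deconvolution density estimation. J. Roy. Statist. Soc. Ser. B 69, 483--506.

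\bibitem[Carroll and Hall(1988)]{ch}
Carroll, R.J. and Hall, P., 1988. Optimal rates of convergence for deconvolving a density. J. Amer. Statist. Assoc. 83, 1184--1186.

\bibitem[Chernozhukov et~al.(2017)]{cck}
Chernozhukov, V., Chetverikov, D. and Kato, K., 2017. Central limit theorems and bootstrap in high dimensions. Ann. Probab. 45, 2309--2352.

\bibitem[Ehrhard(1983)]{ehr}
Ehrhard, A., 1983. Sym\'etrisation dans l'espace de Gauss. Math. Scand. 53, 281--301.

\bibitem[van Es and Gugushvili(2008)]{eg}
van Es, B. and Gugushvili, S., 2008. Weak convergence of the supremum distance for supersmooth kernel deconvolution. Statist. Probab. Lett. 78, 2932--2938.

\bibitem[van Es and Uh(2004)]{eu04}
van Es, A.J. and Uh, H.-W., 2004. Asymptotic normality of nonparametric kernel type deconvolution density estimators: crossing the Cauchy boundary. J. Nonparametr. Stat. 16, 261--277.

\bibitem[van Es and Uh(2005)]{eu05}
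van Es, A.J. and Uh, H.-W., 2005. Asymptotic normality of kernel type deconvolution estimators. Scand. J. Statist. 32, 467--483.

\bibitem[Kato and Sasaki(2018)]{ks}
Kato, K. and Sasaki, Y., 2018. Uniform confidence bands in deconvolution with unknown error distribution. J. Econometrics 207, 129--161.

\bibitem[Leadbetter et~al.(1983)]{llr}
Leadbetter, M.R., Lindgren, G. and Rootz\'en, H., 1983. Extremes and Related Properties of Random Sequences and Processes. Springer, New York.

\bibitem[Lifshits(1995)]{lif}
Lifshits, M.A., 1995. Gaussian Random Functions. Kluwer, Dordrecht.

\bibitem[Lounici and Nickl(2011)]{ln}
Lounici, K. and Nickl, R., 2011. Global uniform risk bounds for wavelet deconvolution estimators. Ann. Statist. 39, 201--231.

\bibitem[Masry(1991)]{masry}
Masry, E., 1991. Multivariate probability density deconvolution for stationary random processes. IEEE Trans. Inform. Theory 37, 1105--1115.

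\bibitem[Piterbarg(1996)]{pit}
Piterbarg, V.I., 1996. Asymptotic Methods in the Theory of Gaussian Processes and Fields. Amer. Math. Soc., Providence.

\bibitem[Proksch et~al.(2015)]{pbd}
Proksch, K., Bissantz, N. and Dette, H., 2015. Confidence bands for multivariate and time dependent inverse regression models. Bernoulli 21, 144--175.

\bibitem[Qiao and Polonik(2015)]{qp}
Qiao, W. and Polonik, W., 2015. Extrema of locally stationary Gaussian fields on growing manifolds. arXiv:1510.06833.

\bibitem[Stefanski and Carroll(1990)]{sc}
Stefanski, L.A. and Carroll, R.J., 1990. Deconvoluting kernel density estimators. Statistics 21, 169--184.

\bibitem[Tomas(1975)]{tomas}
Tomas, P.A., 1975. A restriction theorem for the Fourier transform. Bull. Amer. Math. Soc. 81, 477--478.

\end{thebibliography}
\end{document}
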